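\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amsfonts}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\LD}{\mathbf{LD}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{\bf A short proof of the consistency of $L_q$-norm zonoid depths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
{\sc Abstract}
\end{center}

The $L_q$-norm zonoid depths of Liu, Li and Liu measure how much a distribution must be reweighted to move its mean to a given point. Their main theorem says that the sample depth converges in probability to the population depth for every $q\in[1,\infty]$. In this note we give a short, self-contained proof. One explicit weight vector gives the upper bound on the required reweighting, and H\"older's inequality against one fixed affine function gives the lower bound. The proof treats all $q$ at once and yields almost sure convergence. Examples show the limits of the theorem.

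\medskip
{\small {\bf\itshape Key words:} $L_q$-norm zonoid depth; Strong consistency; Calibration; Duality}

\smallskip
{\small {\bf Mathematics Subject Classification Codes:} 62G20; 62H05; 60F15}

\section{Introduction}

A depth function orders the points of $\R^d$ from the center of a distribution outwards. The idea goes back to Tukey (1975), and Zuo and Serfling (2000) listed four properties that such a function should have: affine invariance, maximality at a center, monotonicity along rays from the center, and vanishing at infinity.

The zonoid depth of Koshevoy and Mosler (1997) is centered at the mean. It writes a point as a convex combination of the observations and asks how small the largest weight can be. Its consistency is well understood; see Cascos and L\'opez-D\'iaz (2016). However, it is zero outside the convex hull of the data.

Liu, Li and Liu (2017) removed this defect by allowing negative weights and measuring their $L_q$ distance from the uniform weights. They stated two theorems. The first gives the four properties above for the sample depth. The second and main one gives convergence in probability to the population depth.

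Their proof of convergence is the only one we know. For one inequality, it takes an optimal population weight function, evaluates it on the sample, and projects the result onto the constraint set. For the other, it turns the optimal sample weights into population weight functions by conditional expectation, compares $q$-th moments, and passes to a convergent subsequence. This route raises difficulties of its own. A population optimum need not exist (Section \ref{sec:ill}), the optimal sample weights must be shown to be integrable, and $q$-th moments are not available when $q=\infty$.

We avoid these steps. We keep the idea of correcting weights that nearly satisfy the constraints, but we start from an arbitrary weight function and use a correction that is \emph{uniformly} small, hence small for every $q$. For the other inequality we never look at the optimal sample weights. We test all weights against a single nonrandom affine function. The only probabilistic tool left is the strong law of large numbers, applied to fixed functions.

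Both devices are classical. The correction is the linear calibration formula of Deville and S\"arndal (1992), with scale factors chosen to keep it bounded. The affine function comes from the duality for minimum norm problems, which goes back to F.~Riesz and Helly; see Luenberger (1969, Chapter 5). The closest statistical use of such duality is by Broniatowski and Keziou (2006, 2012), who minimize divergences over signed measures under moment constraints. The asymptotic theory in their 2012 paper assumes a strictly convex, twice differentiable integrand, which excludes $q<2$ and $q=\infty$. We use none of these results as a black box. What we contribute is the short argument that combines the two devices.

Section \ref{sec:main} contains the definitions and statements, Section \ref{sec:ill} gives examples, and Section \ref{sec:end} concludes. The proofs are in the Appendix.

\section{Methodology and main results}\label{sec:main}

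We first recall the sample depth, then the population depth, and then state the convergence theorem. Throughout, $q\in[1,\infty]$, the conjugate exponent $r$ is given by $1/q+1/r=1$, and $|\cdot|$ is the Euclidean norm.

Let $X_1,\dots,X_n\in\R^d$ have empirical measure $P_n$, mean $\bar X$ and covariance matrix $\hat\Sigma_n$. For $x\in\R^d$ and $p\in\R^n$, put
\[
\mathbb{P}_x=\Big\{p\in\R^n:\ \sum_{i=1}^n p_i=1,\ \sum_{i=1}^n p_iX_i=x\Big\},
\qquad
d_q(p)=\Big(\frac1n\sum_{i=1}^n|np_i-1|^q\Big)^{1/q},
\]
with $d_\infty(p)=\max_i|np_i-1|$. The sample $L_q$-norm zonoid depth is
\[
\LD_q(x,P_n)=\frac1{1+S_q(x,P_n)},\qquad S_q(x,P_n)=\inf_{p\in\mathbb{P}_x}d_q(p).
\]
An infimum over the empty set is $+\infty$, and the depth is then $0$. The following is Theorem 1 of Liu, Li and Liu (2017), who state it for $q=\infty$ and remark that it extends to all $q$.

\begin{theorem}\label{th:prop}
Suppose that $\hat\Sigma_n$ is positive definite, and let $q\in[1,\infty]$.
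\begin{itemize}
\item[(P1)] $\LD_q(x,P_n)$ is unchanged when one invertible affine map is applied to $x$ and to all $X_i$.
\item[(P2)] $\LD_q(\cdot,P_n)$ attains its maximum at $\bar X$.
\item[(P3)] $\LD_q(x,P_n)\le\LD_q(\bar X+\lambda(x-\bar X),P_n)$ for all $x\in\R^d$ and $\lambda\in[0,1]$.
\item[(P4)] $\LD_q(x,P_n)\to0$ as $|x|\to\infty$.
\end{itemize}
\end{theorem}

Now let $X$ have distribution $P$, and write $\|\cdot\|_s$ for the norm of $L_s(P)$. Let $\mathcal{G}_x$ be the set of measurable $g:\R^d\to\R$ such that $g(X)$ and $g(X)X$ are integrable, $Eg(X)=1$ and $E[g(X)X]=x$. The population depth is
\[
\LD_q(x,P)=\frac1{1+S_q(x,P)},\qquad S_q(x,P)=\inf_{g\in\mathcal{G}_x}\|g-1\|_q .
\]
We work under the condition
\begin{equation}
E|X|<\infty,\quad\text{and no affine hyperplane has $P$-probability one.}\tag{A}
\end{equation}
It follows from the hypotheses $E|X|<\infty$ and $\operatorname{cov}(X)>0$ of Liu, Li and Liu, and it does not require second moments.

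The next proposition is the form of minimum norm duality that we need.

\begin{proposition}\label{pr:dual}
Under {\rm (A)}, for every $x\in\R^d$ and $q\in[1,\infty]$, the value $S_q(x,P)$ is finite and
\[
S_q(x,P)=\max\big\{\ell(x)-E\ell(X):\ \ell:\R^d\to\R\text{ is affine},\ \|\ell\|_r\le1\big\}.
\]
\end{proposition}

Note that $X$ need not belong to $L_r$. The maximizing function $\ell$ does, and that is all the proof of the main theorem uses.

\begin{theorem}\label{th:conv}
Let $X_1,X_2,\dots$ be independent copies of $X$, and assume {\rm (A)}. For every $x\in\R^d$ and $q\in[1,\infty]$,
\[
\LD_q(x,P_n)\longrightarrow\LD_q(x,P)
\]
almost surely, and hence in probability.
\end{theorem}

This contains Theorem 2 of Liu, Li and Liu (2017). A small change in the proof removes most of condition (A). We record this separately, since it is not needed for Theorem \ref{th:conv}.

\begin{proposition}\label{pr:ext}
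If $q<\infty$, the conclusion of Theorem \ref{th:conv} holds for every distribution $P$. If $q=\infty$, it holds whenever $E|X|<\infty$.
\end{proposition}

\section{Illustrations}\label{sec:ill}

Proposition \ref{pr:dual} often gives the limit in closed form. We compute two cases, and then show that the moment condition cannot be dropped for $q=\infty$.

\medskip
\emph{$\diamond$ The uniform distribution on a square.} Let $P$ be uniform on $[-1,1]^2$ and $q=1$. For $\ell(t)=a_0+a_1t_1+a_2t_2$ we have $\|\ell\|_\infty=|a_0|+|a_1|+|a_2|$ and $\ell(x)-E\ell(X)=a_1x_1+a_2x_2$. Hence
\[
\LD_1(x,P)=\frac1{1+\max(|x_1|,|x_2|)}.
\]
This explains the nearly square sample contours plotted by Liu, Li and Liu.

\medskip
\emph{$\diamond$ The normal distribution.} Let $P=N(0,I_d)$ and $q=1$. The only affine functions in $L_\infty(P)$ are the constants, so $S_1(x,P)=0$ and $\LD_1(x,P)=1$ for all $x$. For $x\ne0$ the infimum over $\mathcal{G}_x$ is not attained, because the constant $1$ is not in $\mathcal{G}_x$. A proof of Theorem \ref{th:conv} therefore cannot assume an optimal weight function.

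By (P4), the convergence here is not uniform in $x$. Moreover, for $\alpha\in(0,1]$ the sample region $\{x:\LD_1(x,P_n)\ge\alpha\}$ is bounded, while the population region is $\R^d$. So the Hausdorff convergence of these regions, which Liu, Li and Liu assert without proof after their Theorem 2, needs further assumptions.

\medskip
\emph{$\diamond$ The Cauchy distribution.} Let $P$ be standard Cauchy on $\R$ and $q=\infty$. If $\|g-1\|_\infty<1$, then $g(X)X$ is not integrable. Thus $\LD_\infty(x,P)\le1/2$. Now split the sample into consecutive pairs. Put $s_i=1$ for the larger member of each pair, $s_i=-1$ for the smaller, and $s_i=0$ for an unpaired observation. By the strong law,
\[
D_n:=\frac1n\sum_{i=1}^n s_iX_i=\frac1n\sum_{j\le n/2}|X_{2j}-X_{2j-1}|\longrightarrow\infty\quad\text{a.s.}
\]
The weights $np_i=1+s_i(x-\bar X)/D_n$ define a point of $\mathbb{P}_x$, so $S_\infty(x,P_n)\le|x-\bar X|/D_n$. Since $\bar X$ is standard Cauchy for every $n$, we get $\LD_\infty(x,P_n)\to1$ in probability, and consistency fails.

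\section{Concluding remarks}\label{sec:end}

The quantity $S_q(x,P)$ is both an infimum over weight functions and a maximum over affine functions. A fixed candidate in the first problem bounds the sample value from above in the limit, and a fixed candidate in the second bounds it from below. Consistency follows from these two facts. It needs no uniform law of large numbers, no convergence of optimizers and no differentiability, so the absolute value in $d_q$ causes no difficulty.

\section*{Appendix: Proofs of the main results}

Besides the inequalities of H\"older and Minkowski and the strong law of large numbers, we use only the finite-dimensional Hahn--Banach theorem: \emph{if $N$ is a seminorm on $\R^k$ and $z_0\in\R^k$, there is $a\in\R^k$ such that $a^\top z\le N(z)$ for all $z$, with equality at $z_0$.}

\begin{proof}[Proof of Theorem \ref{th:prop}]
An invertible affine map does not change the set of admissible weights, because the weights sum to one. This is (P1). The vector $p^0=(1/n,\dots,1/n)^\top$ lies in $\mathbb{P}_{\bar X}$ and has $d_q(p^0)=0$, which gives (P2). The map $p\mapsto p^0+\lambda(p-p^0)$ sends $\mathbb{P}_x$ into $\mathbb{P}_{\bar X+\lambda(x-\bar X)}$ and multiplies $d_q$ by $\lambda$, which gives (P3). Finally, (P4) holds because every $p\in\mathbb{P}_x$ satisfies
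\[
|x-\bar X|=\Big|\frac1n\sum_{i=1}^n(np_i-1)X_i\Big|\le d_q(p)\max_i|X_i|. \qedhere
\]
\end{proof}

For the remaining proofs we lift to $\R^{d+1}$, as in Koshevoy and Mosler (1997). Put
\[
y=\binom1x,\qquad Y=\binom1X,\qquad W=\frac{Y}{|Y|^2},\qquad M=E[YW^\top],
\]
and define $Y_i$ and $W_i$ from $X_i$ in the same way. The constraints defining $\mathbb{P}_x$ and $\mathcal{G}_x$ become $\sum_i p_iY_i=y$ and $E[g(X)Y]=y$. We have $|W|\le1$, and the entries of $YW^\top$ are at most $1$ in absolute value. Under (A) the matrix $M$ is invertible, since $a^\top Ma=E[(a^\top Y)^2/|Y|^2]>0$ for $a\ne0$.

\begin{proof}[Proof of Proposition \ref{pr:dual}]
If $g\in\mathcal{G}_x$ and $\ell$ is affine with $\|\ell\|_r\le1$, then $\ell(x)-E\ell(X)=E[(g(X)-1)\ell(X)]\le\|g-1\|_q$. It remains to find such an $\ell$ that attains $S_q(x,P)$.

For $z\in\R^{d+1}$ let
\[
N(z)=\inf\big\{\|h\|_q:\ h(X)Y\text{ is integrable and }E[h(X)Y]=z\big\}.
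\]
This is finite, as the bounded function $h(X)=W^\top M^{-1}z$ shows. It is a seminorm, because the constraint is linear in $(h,z)$. Substituting $g=1+h$ gives $S_q(x,P)=N(y-EY)$. Take $a$ from the Hahn--Banach theorem at $z_0=y-EY$, and set $\ell(t)=a^\top\binom1t$. Then $\ell(x)-E\ell(X)=S_q(x,P)$, and for every bounded measurable $h$ with bounded support,
\begin{equation}\label{eq:test}
E[h(X)\ell(X)]=a^\top E[h(X)Y]\le N\big(E[h(X)Y]\big)\le\|h\|_q .
\end{equation}

By the usual converse of H\"older's inequality, \eqref{eq:test} implies $\|\ell\|_r\le1$. In detail, let $B$ be a ball. If $r<\infty$, the choice $h=\sgn(\ell)|\ell|^{r-1}1_B$ shows that $I=\int_B|\ell|^r\,dP$ satisfies $I\le I^{1/q}$ (read $I^0=1$), so $I\le1$. If $r=\infty$, the choice $h=\sgn(\ell)1_{B\cap\{|\ell|>1\}}$ gives $\int_B(|\ell|-1)^+\,dP\le0$. Now let $B$ increase to $\R^d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conv}]
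Write $S_n=S_q(x,P_n)$ and $S=S_q(x,P)$, and let $\|\cdot\|_{s,n}$ be the norm of $L_s(P_n)$. For each fixed measurable $f$ and each $s\in[1,\infty]$,
\begin{equation}\label{eq:lln}
\limsup_{n\to\infty}\|f\|_{s,n}\le\|f\|_s\quad\text{a.s.}
\end{equation}
For $s<\infty$ this is the strong law. For $s=\infty$ it holds because $|f(X_i)|\le\|f\|_\infty$ a.s.

\emph{Upper bound.} Fix $g\in\mathcal{G}_x$. By the strong law, almost surely,
\[
M_n:=\frac1n\sum_{i=1}^nY_iW_i^\top\to M,\qquad e_n:=y-\frac1n\sum_{i=1}^ng(X_i)Y_i\to0 .
\]
So $M_n$ is invertible for large $n$, and $M_n^{-1}e_n\to0$. Define $p$ by
\[
np_i=g(X_i)+W_i^\top M_n^{-1}e_n .
\]
Then $\sum_ip_iY_i=(y-e_n)+e_n=y$, so $p\in\mathbb{P}_x$. Since $|W_i|\le1$,
\[
S_n\le d_q(p)\le\|g-1\|_{q,n}+|M_n^{-1}e_n| .
\]
By \eqref{eq:lln}, $\limsup S_n\le\|g-1\|_q$ a.s. Letting $g$ run through a minimizing sequence gives $\limsup S_n\le S$ a.s.

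\emph{Lower bound.} Let $\ell$ attain the maximum in Proposition \ref{pr:dual}. Since $\ell$ is affine, $\sum_ip_i\ell(X_i)=\ell(x)$ for every $p\in\mathbb{P}_x$. H\"older's inequality then gives
\begin{equation}\label{eq:holder}
\ell(x)-\frac1n\sum_{i=1}^n\ell(X_i)=\frac1n\sum_{i=1}^n(np_i-1)\ell(X_i)\le d_q(p)\,\|\ell\|_{r,n}.
\end{equation}
The left side does not depend on $p$ and tends to $\ell(x)-E\ell(X)=S$ a.s. By \eqref{eq:lln}, $\limsup\|\ell\|_{r,n}\le1$ a.s. Taking the infimum over $p$ gives $\liminf S_n\ge S$ a.s.

Thus $S_n\to S$ a.s., and the depths converge as well. Convergence in probability follows because $S_n$ is measurable: for $t<\infty$, the samples with $S_n\le t$ are those for which $\mathbb{P}_x$ meets the compact set $\{p:d_q(p)\le t\}$, and they form a closed set.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:ext}]
Let $H$ be the smallest affine subspace with $P(H)=1$. If $x\notin H$, then $\mathcal{G}_x$ is empty and $\mathbb{P}_x$ is a.s.\ empty, so both depths are $0$. If $H=\{x\}$, both are $1$. In the remaining case we pass to affine coordinates on $H$, which changes neither depth. We may therefore assume that no hyperplane has probability one. Theorem \ref{th:conv} now settles the case $q=\infty$.

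Let $q<\infty$. The invertibility of $M$, the construction of the seminorm $N$, and the upper bound above did not use $E|X|<\infty$. For the lower bound, fix $\varepsilon>0$ and a ball $K$ with $\|1-1_K\|_q\le\varepsilon$. Put $z_0=y-E[1_K(X)Y]$. Substituting $g=1_K+h$ gives $S\le N(z_0)+\varepsilon<\infty$. The Hahn--Banach theorem at $z_0$ yields an affine $\ell$ that satisfies \eqref{eq:test} and
\[
\ell(x)-E[1_K(X)\ell(X)]=N(z_0).
\]
As before, $\|\ell\|_r\le1$. Hence $\ell(X)$ is integrable, and H\"older's inequality gives
\[
\ell(x)-E\ell(X)\ge N(z_0)-\varepsilon\ge S-2\varepsilon .
\]
Applying \eqref{eq:holder} to this $\ell$ gives $\liminf S_n\ge S-2\varepsilon$ a.s. Finally, let $\varepsilon\to0$ along a sequence.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}

\item Broniatowski, M., Keziou, A. (2006). Minimization of $\varphi$-divergences on sets of signed measures. \emph{Studia Sci. Math. Hungar.}, 43, 403--442. arXiv:1003.5457.

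\item Broniatowski, M., Keziou, A. (2012). Divergences and duality for estimation and test under moment condition models. \emph{J. Statist. Plann. Inference}, 142, 2554--2573. arXiv:1002.0730.

\item Cascos, I., L\'opez-D\'iaz, M. (2016). On the uniform consistency of the zonoid depth. \emph{J. Multivariate Anal.}, 143, 394--397.

\item Deville, J.-C., S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.}, 87, 376--382.

\item Koshevoy, G., Mosler, K. (1997). Zonoid trimming for multivariate distributions. \emph{Ann. Statist.}, 25, 1998--2017.

\item Liu, X., Li, Y., Liu, Q. (2017). A new class of $L_q$-norm zonoid depths. arXiv:1710.08073.

\item Luenberger, D. G. (1969). \emph{Optimization by Vector Space Methods}. Wiley, New York.

\item Tukey, J. W. (1975). Mathematics and the picturing of data. In \emph{Proceedings of the International Congress of Mathematicians (Vancouver, 1974)}, Vol. 2, 523--531.

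\item Zuo, Y., Serfling, R. (2000). General notions of statistical depth function. \emph{Ann. Statist.}, 28, 461--482.

\end{list}

\end{document}
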